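# Feature Contamination Survives Whitening: SGD Learns White Noise That the Optimum Ignores

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can learn background features that say nothing about the label. Zhang et al. (2024) named this *feature contamination* and proved it for backgrounds with non-zero mean, through an asymmetry in how neurons fire on the two classes. We show that neither ingredient is needed, and that the resulting failure can be nearly total.

We construct a balanced task with centered, isotropic inputs whose background is Gaussian white noise of variance $\sigma^2$, independent of everything else. A two-layer ReLU network trained by stochastic gradient descent (SGD) from small random initialization reaches vanishing in-distribution risk, but places a quarter of its squared weight norm on the noise. Deleting the noise, or rescaling it by 1%, reduces the network to chance. At moderate widths, one fixed background makes it wrong on 99% of inputs. Yet with trainable biases, weight decay and $\sigma\le1$, every global minimizer of the training objective ignores the noise.

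The cause is an instability in which the background weights outrun the bias. The failure occurs for every $\sigma>0$ if biases are absent or start at zero. If there are $n$ features and weights and biases all start with variance $1/d$, the initial amplification has a sharp threshold at $\sigma^2=1-\log n/\log d$.

## 1 Introduction

A model that generalizes out of distribution (OOD) should tolerate changes in the parts of its input that are irrelevant to the label. Most theory attributes failures of this kind to features that happen to be predictive during training (see LaBonte & Muthukumar, 2026, for a recent example).

Zhang et al. (2024) showed that such correlations are unnecessary. In their model, a ReLU neuron comes to fire mostly on one class, so its gradient picks up the mean of the background. The network generalizes in distribution (ID), but has hinge risk $\widetilde\Theta(1)$ when the background moves from $[0,1]$ to $[-1,0]$ in every coordinate.

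That result leaves the reach of the phenomenon open in three respects. (i) Its driving term is the background mean, which centering removes. (ii) A hinge risk of $\widetilde\Theta(1)$ does not imply that any input is misclassified. (iii) It does not say whether the optimizer or the objective is responsible. We address all three with one example, keeping the loss, initialization and update rule of Zhang et al.

### 1.1 Our Results and Implications

**On the extent of contamination,** we prove that SGD amplifies the weights on a white-noise background from $o(1)$ to $\Theta(1)$ (Theorem 4.1). The OOD classification error tends to $1/2$ under fixed rescalings of the noise, and can be arbitrarily close to $1$ in the worst case (Theorem 4.2). This holds although:

- The input has mean zero and covariance $\sigma^2I$, so at $\sigma=1$ it is already whitened.
- The background is independent of the core features and the label jointly.
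- Without biases, every neuron fires on exactly half of each class.
- Every step uses fresh samples, and the batch may have any polynomial size.

**On its source,** we show that the background weights and the bias obey an approximate conservation law. This yields a variance threshold that depends on the dimension (Theorem 4.3). The threshold lies below $1$, so there is a range of variances in which SGD fails and every global minimizer succeeds (Proposition 4.4).

## 2 White Noise Should Be Easy to Ignore

Existing results give three reasons to expect a white-noise background to be harmless.

**The known mechanism is absent.** If the background is centered and independent of the rest of the example, its expected gradient vanishes whenever its weights do. Small initialization starts close to this set of uncontaminated networks.

**Regularized solutions discard noise.** For Gaussian inputs, Mousavi-Hosseini et al. (2023) show that SGD with sufficiently strong weight decay removes the weights on irrelevant directions. Tsikouras et al. (2025) show that, with trainable unpenalized biases, these weights vanish at all second-order stationary points for any positive weight decay. They also give a toy example in which a minimizer uses noise, but it requires a frozen bias.

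**Small initialization favors relevant directions.** For a linear teacher, SGD aligns all neurons with the teacher even without regularization (Tsikouras et al., 2026).

**What can still go wrong?** None of these results says that the uncontaminated set is *stable* while a weakly regularized network learns a general task. We show that it can be unstable throughout the period in which the features form.

## 3 A Theoretical Model with Whitened Inputs

**Notation.** We fix $\delta\in(0,1/2)$, $\sigma>0$ and $\alpha>1$, and let the number of features $n$ tend to infinity. Constants $c,C>0$ and those hidden in $O(\cdot)$ may depend on these parameters. "W.h.p." means with probability $1-o(1)$.

### 3.1 OOD Generalization Problem Setup

An input is $x=(x_1,x_2,x_3)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^{n_3}$. The first two blocks are **core features** and the third is the **background**. We write
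$$\mathcal R_{\mathcal D}(h)=\mathbb E_{\mathcal D}\max\{1-yh(x),0\},\qquad \mathrm{err}_{\mathcal D}(h)=\Pr\nolimits_{\mathcal D}[yh(x)<0].$$
The construction uses two small positive constants $\kappa$ and $\nu\le\delta$ that depend only on $\delta$. They are fixed in Appendix A.2.

**Definition 3.1 (ID and OOD data generation).** Let $n_1=n_3=\lfloor\nu n\rfloor$ and $n_2=n-2n_1$. An example from $\mathcal D_{\rm train}$ is generated as follows.

1. Draw a type $i\in\{1,2,3\}$ with probabilities $\big(\frac{1-\delta}2,\frac12,\frac\delta2\big)$. Set $y=-1$ if $i=2$, and $y=1$ otherwise.
2. Set $P=P_i$, where $P_1<P_2<P_3=P_1+\kappa$ are numbers in $[1-\kappa,1+\kappa]$ such that
$$\mathbb E[P^2]=1,\qquad \mathbb E[yP]=\mathbb E[y/P]=:g. \tag{1}$$
Set $Q=P-2gy$ and $\Sigma=(\Sigma_1,\Sigma_2,\Sigma_3)=(2P^2-1,\;Q^2,\;1)$.
3. Given the type, draw $x_j\sim\mathcal N(0,\sigma^2\Sigma_jI_{n_j})$ independently for $j=1,2,3$.

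The test distribution $\mathcal D_\zeta$ multiplies $x_3$ by a scalar $\zeta\ge0$. The test distribution $\mathcal D^b$ replaces $x_3$ by a fixed vector $b$.

**Remarks on data generation.**

- Numbers satisfying (1) exist, and $g>0$ (Lemma A.2).
- The labels are balanced. Since $\mathbb EQ^2=1-4g^2+4g^2=1$, we have $\mathbb E\Sigma=(1,1,1)$ and $\mathbb E[xx^\top]=\sigma^2I$.
- The background makes up at most a $\delta$ fraction of the features. The core alone suffices for vanishing risk (Proposition 4.4), and no test distribution changes it.
- The task modifies the anisotropic Gaussian problem of Mei et al. (2018). The essential change is that the positive class has two scales, one on each side of the negative class.

### 3.2 Model and Training

**Model.** With $\theta_k=(w_k,\beta_k)$ and $\tilde x=(x,1)$, the network is
$$h(x)=\frac1m\sum_{k=1}^m a_k\,\mathsf{ReLU}\langle\theta_k,\tilde x\rangle,\qquad \sqrt n\le m\le\mathsf{poly}(n).$$
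The $a_k$ are independent uniform signs and stay fixed. We initialize $w_k^{(0)}\sim\mathcal N(0,I_n/d)$ independently, with $d=\lceil n^\alpha\rceil$. This is the initialization of Zhang et al. for $n$ orthonormal features in $\mathbb R^d$, written in feature coordinates. They take $\alpha\ge2.01$. We write $w_{k,j}$ for block $j$ of $w_k$.

We allow three treatments of the biases. They may be *absent* ($\beta_k\equiv0$), as in Zhang et al. They may be trained from *zero*. Or they may be trained from independent *random* values $\mathcal N(0,1/d)$.

**Training.** We run SGD on
$$\mathcal L=\mathcal R_{\mathcal D_{\rm train}}(h)+\frac\lambda2\sum_k\|\theta_k\|^2,\qquad\lambda\ge0,$$
with fresh batches of size $1\le N\le\mathsf{poly}(n)$. The trainable coordinates follow
$$\theta_k^{(t+1)}=(1-\eta\lambda)\theta_k^{(t)}+\frac{\eta}{mN}\sum_{(x,y)\in\text{batch}}a_k\,y\,\mathbf 1[yh^{(t)}(x)\le1]\,\mathbf 1[\langle\theta_k^{(t)},\tilde x\rangle\ge0]\,\tilde x. \tag{2}$$
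Define
$$v=\frac{\sigma g}{\sqrt{2\pi}},\qquad T_1=\Big\lceil\frac{m}{\eta v^2}\Big\rceil .$$
We assume $1/\mathsf{poly}(n)\le\eta\le n^{-C_0}$ for a large constant $C_0=C_0(\delta,\sigma,\alpha)$. The number of steps $T$ satisfies $T_1\le T\le\mathsf{poly}(n)$ and $\eta\lambda T\le\log^{-10}n$. For comparison, $\eta\lambda T=\widetilde O(m^{-0.01})$ in Zhang et al. If $\lambda=0$, every polynomial horizon $T\ge T_1$ is allowed.

## 4 Main Theoretical Results

**Technical challenges.** No constant force acts on the background weights, so we must follow their multiplicative growth over a polynomial range of scales. The force that amplifies them also amplifies the bias, which can replace them. Moreover, the neurons interact once the hinge loss saturates.

**Our approach.** Before saturation, each neuron follows a four-dimensional flow for its block norms and bias. The task gives this flow explicit limiting directions, for which all three types reach margin $1$ at the same time. A perceptron argument then keeps the network in place. Complete proofs are in the appendix.

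The first two theorems assume:

> **(★)** The biases are absent, or start at zero, or are random with $\sigma^2>1-1/\alpha$.

Condition (★) always holds at $\sigma=1$.

***1. SGD amplifies white noise.*** Before saturation, the expected loss update to $w_{k,3}$ is proportional to $a_k\sigma^2K\,w_{k,3}$ (Lemma A.1). Here $2K$ is the difference between the two class-conditional *densities* of the pre-activation at zero. It can be non-zero when the firing probabilities are equal.

If each class were a single centered Gaussian, every bias-free neuron that helps the classification would have $a_kK<0$. With three scales, the rare large scale makes a neuron useful, while the frequent small scale makes $K$ positive.

Let $\xi^{+}=(\frac12,0,\frac12)$ and $\xi^{-}=(0,1,0)$, and let $\xi^{a_k}$ be the one matching the sign of $a_k$.

**Theorem 4.1 (Learned features).** *Assume (★). W.h.p., uniformly over $t\le T$,*
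$$\frac1m\sum_{k=1}^m\Bigg[\big(\beta_k^{(t)}\big)^2+\sum_{j=1}^3\Big(\|w_{k,j}^{(t)}\|-\frac{\min\{t/T_1,1\}}{v}\sqrt{\xi_j^{a_k}}\Big)^2\Bigg]=o(1).$$
*In particular, for $T_1\le t\le T$, the background carries a fraction $\frac14+o(1)$ of $\sum_k\|w_k^{(t)}\|^2$.*

***2. The amplified noise decides the prediction.*** Only the positive neurons absorb the noise. Its magnitude therefore becomes part of the decision threshold.

**Theorem 4.2 (ID and OOD risks).** *Assume (★) and let $T_1\le t\le T$. Each of the following holds w.h.p.*

1. *$\mathcal R_{\mathcal D_{\rm train}}(h^{(t)})=o(1)$.*
2. *For any fixed $\zeta\ge0$ with $|\zeta-1|\ge\delta$, including $\zeta=0$, we have $\mathrm{err}_{\mathcal D_\zeta}(h^{(t)})=\frac12+o(1)$.*
3. *If $m\le n_3/4$, there is a background $b$, depending on the trained network, with $\|b\|=O(\sqrt m)$ and $\mathrm{err}_{\mathcal D^b}(h^{(t)})\ge1-\delta$.*

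Part 3 concerns the worst case over test distributions, as does the OOD risk of Zhang et al. The same $b$ is used for every input. Since $\delta$ is arbitrary, the error can be made as close as desired to its maximum possible value.

***3. A race with the bias sets the threshold.*** A small bias grows at rate $a_kK$, against $a_k\sigma^2K$ for the background weights. Hence
$$\|w_{k,3}\|\,/\,|\beta_k|^{\sigma^2}$$
is nearly conserved while the bias is small. The background weights start at norm of order $\sqrt{n/d}$ and a random bias at order $1/\sqrt d$. The former should therefore reach order one first when $n\gg d^{1-\sigma^2}$, which is condition (★). The next theorem shows that the exponent is exact.

**Theorem 4.3 (Sharpness of the threshold).** *Suppose the biases are random and $\sigma^2<1-1/\alpha$. There is $T_0=\Theta(m/\eta)$, with $T_0\le T_1$, such that w.h.p. $\|\theta_k^{(T_0)}\|=\Theta(1)$ for every $k$, whereas*
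$$\max_{t\le T_0}\ \frac1m\sum_k\|w_{k,3}^{(t)}\|\le n^{o(1)}\sqrt{n/d^{\,1-\sigma^2}}=n^{-\Omega(1)}.$$

Above the threshold, Theorem 4.1 makes this average $\Theta(1)$ at every time of order $m/\eta$ within the horizon. At $\alpha=2.01$, the threshold is $\sigma^2\approx0.502$.

***4. The training objective prefers the robust solution.*** The last statement places the responsibility on the optimizer. Its second half adapts the derandomization idea of Tsikouras et al. (2025) to penalized biases, and is included for comparison.

**Proposition 4.4 (Minimizers).** *W.h.p. over the signs $a_k$, there is a bias-free network with zero background weights, $\max_k\|w_k\|=O(1)$, and ID risk $o(1)$. If biases are trainable, $\lambda>0$ and $\sigma\le1$, then every global minimizer of $\mathcal L$ has zero background weights and has risk $o(1)$ under every change of the background.*

## 5 Conclusion

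**Takeaway 1: Whitening does not prevent feature contamination.** Contamination requires neither a background mean nor asymmetric firing.

**Takeaway 2: Robust minimizers do not imply robust training.** SGD can fit the task with a contaminated network and keep it for $\widetilde\Omega(1/(\eta\lambda))$ steps, within any polynomial horizon.

**Takeaway 3: Bias initialization affects which features are learned.** Below the threshold, starting the biases at zero lets the noise grow, while starting them like the weights suppresses that growth.

### 5.1 Limitations, a Conjecture, and Future Work

The task is a constructed example whose variances are tuned to equalize the margins, and the results are asymptotic. The output layer is fixed, as in Zhang et al. We do not analyze times of order $1/(\eta\lambda)$ or longer. Theorem 4.3 concerns this task and covers only the phase in which the neurons grow to constant norm. We have not proved the following extension.

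**Conjecture.** In the setting of Theorem 4.3, the average background weight norm stays $o(1)$ for all $t=O(m/\eta)$.

---

# Appendix

Appendix A computes the gradients and establishes the properties of the task. Appendix B analyzes a single neuron. Appendix C proves Theorems 4.1 and 4.2, and Appendix D proves Theorem 4.3 and Proposition 4.4. Appendix E lists the probability facts used, and Appendix F discusses related work.

## A Preliminaries

**Notation.** "W.o.p." means with probability $1-n^{-\omega(1)}$. We take union bounds over polynomially many such events without further comment. Let $\varphi,\Phi$ be the standard normal density and distribution function, and set
$$c_0=\sigma/\sqrt{2\pi},\qquad \hat\eta=\eta/m,\qquad \hat\lambda=m\lambda,\qquad \epsilon=\log^{-5}n.$$
Then $v=c_0g$, $\eta\lambda T\le\epsilon^2$ and $\hat\lambda=O(\epsilon^2)$.

### A.1 Weight Decomposition and Gradient Calculations

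For one neuron $\theta=(w,\beta)$, define
$$z_j=\|w_j\|,\qquad \xi_j=\frac{z_j^2}{\|z\|^2},\qquad r=\|\theta\|,\qquad R=\sigma\Big(\sum_j\Sigma_jz_j^2\Big)^{1/2}.$$
Given the type, its pre-activation is $\mathcal N(\beta,R^2)$. Therefore
$$G(\theta):=\mathbb E[y\,\mathsf{ReLU}\langle\theta,\tilde x\rangle]=\mathbb E[y\,\psi(\beta,R)],\qquad \psi(\beta,R)=\beta\Phi(\beta/R)+R\varphi(\beta/R).$$
We also regard $G$ as a function of $(z,\beta)\in\mathbb R^4$. That function does not depend on $n$. Define
$$K(z,\beta)=\mathbb E\Big[\frac{y\,\varphi(\beta/R)}R\Big],\qquad \bar K(z,\beta)=\int_0^1K(z,u\beta)\,du,\qquad f_j(\xi)=\mathbb E\Big[\frac{y\,\Sigma_j}{\sqrt{\langle\Sigma,\xi\rangle}}\Big].$$

**Lemma A.1 (Gradient).** *$G$ is positively $1$-homogeneous and $C^2$ away from $0$, with $\|\nabla G\|\le C$ and $\|\nabla^2G\|\le C/r$. For $a=\pm1$, the flow $\dot\theta=a\nabla G(\theta)$ preserves the direction of each block, and*
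$$\dot z_j=a\sigma^2z_j\,\mathbb E\Big[\frac{y\Sigma_j\varphi(\beta/R)}R\Big],\qquad \dot z_3=a\sigma^2Kz_3,\qquad \dot\beta=a\bar K\beta. \tag{3}$$
*If $|\beta|\le\iota\|z\|$ with $\iota\le1$, then*
$$r\dot z_j=z_j\big(ac_0f_j(\xi)+O(\iota^2)\big),\qquad r\dot\beta=\beta\big(ac_0\sigma^{-2}f_3(\xi)+O(\iota^2)\big). \tag{4}$$

*Proof.* We have $\partial_R\psi=\varphi(\beta/R)$ and $\partial_\beta\psi=\Phi(\beta/R)$. The gradient in $w_j$ is thus a multiple of $w_j$, with the stated coefficient. Since $\mathbb Ey=0$,
$$\partial_\beta G=\mathbb E\big[y\big(\Phi(\beta/R)-\tfrac12\big)\big]=\beta\bar K.$$
This proves (3). Equation (4) follows from $\varphi(\beta/R)=\varphi(0)+O(\iota^2)$ and $r=\|z\|(1+O(\iota^2))$.

For the Hessian, fix a type and rescale the blocks so that $R=\|w\|$. The Hessian of $\psi(\beta,\|w\|)$ has norm at most
$$\Big(1+\frac{\beta^2}{R^2}\Big)\frac{\varphi(\beta/R)}R\le \frac C{\sqrt{R^2+\beta^2}},$$
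and it tends to $0$ as $R\to0$ with $\beta\ne0$. ∎

The set $\beta=0$ is invariant, so the same flow describes the bias-free model.

### A.2 Properties of the Task

We take $\kappa$ sufficiently small in terms of $\delta$. In particular, all $P_i$, $Q_i$ and $\Sigma_j$ lie in $[0.9,1.1]$, where $Q_i$ is the value of $Q$ on type $i$. Each $f_j$ is then Lipschitz on the simplex.

**Lemma A.2 (Constants).** *Numbers satisfying (1) exist. They obey $0<g\le\kappa^2$ and $P_2-P_1=\delta\kappa-2g$. Moreover, the quantities*
$$M_i=\frac{Q_i-\sqrt{P_i^2-1/2}}{2g}$$
*satisfy $M_1>M_2>0$.*

*Proof.* Let $X_i=P_i-1/P_i$, which increases with $P_i$. Given $P_1\in[1-\kappa,1]$, define $P_2$ by $X_2=(1-\delta)X_1+\delta X_3$. Then $\mathbb E[yX]=0$, which is the second condition in (1). The value $\mathbb EP^2$ is continuous in $P_1$, is below $1$ at $P_1=1-\kappa$, and is above $1$ at $P_1=1$. This proves existence.

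Expanding the square gives
$$\mathbb E\big[y(P-P_2)^2/P\big]=(1+P_2^2)\,g.$$
Only positive types contribute on the left, so $0<g\le\kappa^2$. The formula for $P_2-P_1$ restates $g=\mathbb E[yP]$.

The function $p-\sqrt{p^2-1/2}$ is positive near $p=1$ and has derivative $1-\sqrt2$ at $1$. Hence $M_2>0$ and
$$2g(M_1-M_2)=(\sqrt2-1)\delta\kappa+O(\kappa^2)>0.\qquad∎$$

**Lemma A.3 (Growth rates).**

1. *$f_1(\xi^+)=f_3(\xi^+)=g$ and $f_2(\xi^-)=-g$. Also $f_1(\xi^-)>g$ and $f_3(\xi^-)>g$.*
2. *$f_1+f_3-2f_2\ge c$ on the whole simplex.*
3. *At $\xi=(\frac u2,0,1-\frac u2)$ with $u\in[0,2]$, we have $f_1-f_3=(1-u)\mu(u)$, where $c\le\mu(u)\le C$.*

*Proof.* (1) We have $\langle\Sigma,\xi^+\rangle=P^2$ and $\langle\Sigma,\xi^-\rangle=Q^2$, so the equalities follow from (1). The inequalities hold because $y/Q>y/P$ on every type.

(2) On every type, $y(\Sigma_1+\Sigma_3-2\Sigma_2)=2y(P^2-Q^2)=4g(P+Q)>0$.

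(3) Let $D=P^2-1$ and $Y_u(D)=D/\sqrt{1+uD}$. Then $f_1-f_3=2\,\mathbb E[yY_u(D)]$ and $Y_1(D)=X$.

The smooth function $A(u,D)=Y_u''(D)/Y_u'(D)$ satisfies $A(u,0)=-u$. Hence $\partial_uA\in[-2,-\frac12]$ for $u\in[0,2]$ and $|D|\le3\kappa$. The function $\chi=Y_u\circ Y_1^{-1}$ has
$$\chi''(Y_1(D))=\frac{Y_u'(D)}{Y_1'(D)^2}\big(A(u,D)-A(1,D)\big),$$
which is $1-u$ times a factor between two positive constants.

Now expand $\chi(X)$ about $X_2$ by Taylor's theorem. In $\mathbb E[y\chi(X)]$, the constant and linear terms vanish because $\mathbb Ey=\mathbb E[yX]=0$. The remainder is zero on type 2. On types 1 and 3, both labelled $+1$, it is $\frac12\chi''(\cdot)(X_i-X_2)^2$. The claim follows. ∎

By part 1, we can fix $\nu\le\min\{\delta,1/8\}$ such that
$$f_1,f_3\ge g/2\quad\text{and}\quad f_2\le-g/2\qquad\text{on }\ \mathcal U=\{\xi:\ \xi_1,\xi_3\le2\nu\xi_2\}. \tag{5}$$

### A.3 Properties at Initialization

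Let $r_0=\sqrt{n/d}$. W.o.p., every neuron starts with
$$z_j(0)=\sqrt{n_j/d}\,\big(1+O(n^{-1/3})\big),\qquad |\beta(0)|\le d^{-1/2}\log n. \tag{6}$$
In particular $\xi(0)=(\nu,1-2\nu,\nu)+o(1)\in\mathcal U$ and $|\beta(0)|/\|z(0)\|=o(1)$.

## B The Trajectory of a Single Neuron

Let $\theta(s)$ solve $\dot\theta=a\nabla G(\theta)$ from a point satisfying (6). We also use the time $\tau$ defined by $d\tau=ds/r$. In this time the vector field is globally Lipschitz and $|d\log r/d\tau|\le C$. The direction $\theta/r$ follows the gradient ascent flow of $aG$ on the unit sphere. By homogeneity, $\dot r=aG(\theta/r)$.

**Lemma B.1 (Growth and alignment).** *We have $r(s)=\Theta(r_0+s)$ for all $s\ge0$. Hence $\tau=O(\log n)$ when $s=O(1)$. There are also constants $\iota_0,\tau_0>0$ such that:*

1. *If $a=-1$, then $z_1$, $z_3$ and $|\beta|$ are non-increasing.*
2. *If $a=1$ and $|\beta|\le\iota\|z\|$ up to time $\tau$, where $\iota\le\iota_0$, then $\|\xi-\xi^+\|\le C(e^{-c\tau}+\iota^2)$ at time $\tau$.*
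3. *If $a=1$, then $G(\theta/r)\ge v/2$ for all $\tau\ge\tau_0$.*

*Proof.* (1) Consider the region where $\xi\in\mathcal U$ and $|\beta|\le\iota_0z_2$. For small $\iota_0$, equations (4) and (5) show that there $\dot z_2\ge c$, while $z_1,z_3,|\beta|$ do not increase. The region is therefore invariant, and it contains the initial point. This also gives $r=\Theta(r_0+s)$ for $a=-1$.

(2) By (4) and Lemma A.3(2),
$$\frac d{d\tau}\log\frac{z_2^2}{z_1z_3}\le-c.$$
Hence $\xi_2\le z_2^2/(2z_1z_3)\le Ce^{-c\tau}$.

Let $\rho=\log(z_1/z_3)$ and $u=2z_1^2/(z_1^2+z_3^2)=1+\tanh\rho$. The point $\xi$ is within $O(\xi_2)$ of $(\frac u2,0,1-\frac u2)$, so Lemma A.3(3) gives
$$\frac{d\rho}{d\tau}=-c_0\,\mu(u)\tanh\rho+O(e^{-c\tau}+\iota^2).$$
For small $\iota_0$, the derivative of $|\rho|$ is at most $Ce^{-c\tau}$ whenever $|\rho|\ge1$. Since $\rho(0)=o(1)$, it follows that $|\rho|\le C$, and hence $\tanh|\rho|\ge c|\rho|$. Grönwall's inequality yields $|\rho|\le C(e^{-c\tau}+\iota^2)$, with a smaller $c$.

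(3) By (4), on any bounded interval of $\tau$ the ratio $|\beta|/\|z\|$ remains $o(1)$. At the direction $(z,\beta)=(\sqrt{\xi^+},0)$ we have $G=c_0g=v$. Part 2 therefore gives $G(\theta/r)\ge v/2$ at a large constant time $\tau_0$. The value of $G$ does not decrease along the spherical flow, so the bound persists.

Finally, for $a=1$ we have $r=\Theta(r_0)$ and $s=O(r_0)$ before $\tau_0$, and $v/2\le\dot r\le C$ afterwards. ∎

**Lemma B.2 (The background outruns the bias).** *Under (★), uniformly over $s\le2/v^2$,*
$$z_j(s)=vs\sqrt{\xi^a_j}+O(n^{-c}),\qquad\beta(s)=O(n^{-c}).$$

*Proof.* First let $a=1$. We claim that $|\beta|\le\iota\|z\|$ throughout, with $\iota=n^{-c_1}$ for some constant $c_1>0$. This is immediate if $\beta(0)=0$.

Otherwise, (★) and (6) let us choose $c_1$ so that, for large $n$,
$$|\beta(0)|\,r_0^{-\max\{1,\sigma^{-2}\}}\le n^{-2c_1}.$$
Indeed, up to a logarithm, the left side is at most $n^{-1/2}$ if $\sigma\ge1$, and at most $n^{-\alpha/2+(\alpha-1)/(2\sigma^2)}$ if $\sigma<1$. The latter exponent is negative exactly when $\sigma^2>1-1/\alpha$.

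As long as $|\beta|\le\iota\|z\|$, equation (4) gives
$$\frac d{d\tau}\log\frac{z_3^{1/\sigma^2}}{|\beta|}=O(\iota^2).$$
The total change is $O(\iota^2\log n)=o(1)$. Using $z_3\le r$ and $cr_0\le r\le C$, we obtain
$$\frac{|\beta|}{\|z\|}\le C\,\frac{|\beta(0)|}{r_0}\Big(\frac r{r_0}\Big)^{\sigma^{-2}-1}\le Cn^{-2c_1}<\iota .$$
The claim follows by continuity.

Since $r\le Cr_0e^{C\tau}$, Lemma B.1 now shows, for either sign $a$, that
$$\big\|(z,\beta)/r-(\sqrt{\xi^a},0)\big\|\le C(r_0/r)^c+Cn^{-c}.$$
The field $a\nabla G$ is $0$-homogeneous and Lipschitz on the sphere. By (4) and Lemma A.3(1), its value at $(\sqrt{\xi^a},0)$ is $v(\sqrt{\xi^a},0)$. Integrating in $s$, with $r=\Theta(r_0+s)$, proves the lemma. ∎

## C Contamination and OOD Failure: Proofs of Theorems 4.1 and 4.2

For parameter lists $W=(\theta_1,\dots,\theta_m)$, let $\langle W,W'\rangle_m=\frac1m\sum_k\langle\theta_k,\theta_k'\rangle$, with norm $\|\cdot\|_m$. The vectors $\omega_k=\sqrt d\,w_k^{(0)}$ are standard Gaussian. Define a reference network $h^*$, with parameters $W^*$, by
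$$w^*_{k,j}=v^{-1}\sqrt{\xi_j^{a_k}/n_j}\;\omega_{k,j},\qquad\beta_k^*=0.$$

**Lemma C.1 (Reference network).** *Fix $\zeta\ge0$, and let $(x,y)\sim\mathcal D_\zeta$ be independent of the initialization. W.o.p.,*
$$h^*(x)=\frac{\sqrt{P^2+(\zeta^2-1)/2}-Q}{2g}+O(n^{-1/5}). \tag{7}$$
*For $\zeta=1$, this reads $h^*(x)=y+O(n^{-1/5})$. In that case, for any deterministic $\gamma\ge n^{-1/5}$, w.o.p. at most $C\gamma m$ neurons have $|\langle w_k^*,x\rangle|\le\gamma$.*

*Proof.* W.o.p., the vector $E=(\|x_j\|^2/n_j)_{j\le3}$ equals $\sigma^2(\Sigma_1,\Sigma_2,\zeta^2)+O(n^{-1/3})$. Condition on such an $x$. Given $a_k$, the variable $\langle w_k^*,x\rangle$ is a centered Gaussian of variance $v^{-2}\langle\xi^{a_k},E\rangle=\Theta(1)$.

Thus $h^*(x)$ is an average of $m\ge\sqrt n$ independent sub-Gaussian variables with mean
$$\frac{\sqrt{\langle\xi^+,E\rangle}-\sqrt{\langle\xi^-,E\rangle}}{2v\sqrt{2\pi}}.$$
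Lemma E.1 gives (7). Each event $|\langle w_k^*,x\rangle|\le\gamma$ has probability $O(\gamma)$, so the same lemma gives the last claim. ∎

Let $\bar\theta_k^{(t)}$ follow (2) with the same initialization and samples, but without the factor $\mathbf 1[yh^{(t)}(x)\le1]$. Call the resulting network $\bar h^{(t)}$. The two processes coincide until some sample has $y\bar h^{(t)}(x)>1$.

Let $\theta_k(s)$ be the flow of Appendix B for neuron $k$, and put
$$\vartheta_k(s)=e^{-\hat\lambda s}\,\theta_k\big((e^{\hat\lambda s}-1)/\hat\lambda\big), \tag{8}$$
with $\vartheta_k=\theta_k$ if $\lambda=0$. Since $\nabla G$ is $0$-homogeneous, $\dot\vartheta_k=a_k\nabla G(\vartheta_k)-\hat\lambda\vartheta_k$.

**Lemma C.2 (SGD tracks the flow).** *With or without (★), w.o.p. $\|\bar\theta_k^{(t)}-\vartheta_k(\hat\eta t)\|\le n^{-\alpha}$ for all $k$ and all $t\le T_1$.*

*Proof.* Each step is an Euler step of size $\hat\eta$ for the equation of $\vartheta_k$, plus $\hat\eta$ times a martingale difference. The coordinates of that difference are conditionally $O(1)$-sub-Gaussian. As $\hat\eta T_1=O(1)$, all accumulated noise terms have norm $O(\sqrt{n\hat\eta}\log n)$ w.o.p.

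By Lemmas A.1 and B.1, the vector field is bounded and $C/(r_0+s)$-Lipschitz within distance $c(r_0+s)$ of $\vartheta_k(s)$. Each Euler step thus has local error $O(\hat\eta^2/r_0)$. Let $e_t$ be the distance in the statement. As long as the earlier distances are at most $n^{-\alpha}=o(r_0)$,
$$e_t\le C\big(\sqrt{n\hat\eta}\log n+\hat\eta/r_0\big)+\sum_{l<t}\frac{C\hat\eta}{r_0+\hat\eta l}\,e_l .$$
The discrete Grönwall inequality bounds $e_t$ by the first term times $r_0^{-C}$. This is at most $n^{-\alpha}$ when $C_0$ is large, which closes the induction. ∎

Let $T'=\lfloor(1-\epsilon)T_1\rfloor$.

**Lemma C.3 (Before saturation).** *Under (★), w.o.p. $\|\theta_k^{(t)}-(t/T_1)\theta_k^*\|=O(\epsilon^2)$ for all $k$ and all $t\le T'$.*

*Proof.* For $\bar\theta_k^{(t)}$, the estimate follows from Lemmas B.2 and C.2, equation (6), the preservation of block directions, and $\hat\lambda=O(\epsilon^2)$.

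A sample drawn at step $t$ is independent of the current iterate. By Lemmas C.1 and E.2, w.o.p. every sample drawn at a step $t\le T'$ satisfies
$$y\bar h^{(t)}(x)\le(1-\epsilon)\big(1+O(n^{-1/5})\big)+O(\epsilon^2\log n)<1.$$
So the two processes coincide up to $T'$. ∎

The next proof is a perceptron argument against a reference network, in the style of Ji & Telgarsky (2020).

**Lemma C.4 (After saturation).** *Under (★), w.o.p. $\|W^{(t)}-W^*\|_m=O(\epsilon)$ for all $T'\le t\le T$.*

*Proof.* Let $W^\circ=(1+2\epsilon)W^*$, with network $h^\circ$, and let $\Delta^{(t)}=W^{(t)}-W^\circ$. Lemma C.3 gives $\|\Delta^{(T')}\|_m\le C_1\epsilon$ for a constant $C_1$. We show by induction that $\|\Delta^{(t)}\|_m\le(C_1+1)\epsilon$.

Fix a step and drop its index. For one sample, let $U(x,y)$ be the list, over $k$, of the summands in (2). If the activation indicators of $\theta_k$ and $\theta_k^\circ$ differ at $x$, then $|\langle\theta_k^\circ,\tilde x\rangle|\le|\langle\Delta_k,\tilde x\rangle|$. Consequently,
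$$\langle U(x,y),\Delta\rangle_m\le\mathbf 1[yh(x)\le1]\,\big(yh(x)-yh^\circ(x)+S\big),$$
where
$$S=\frac1m\sum_k|\langle\theta_k^\circ,\tilde x\rangle|\;\mathbf 1\big[|\langle\theta_k^\circ,\tilde x\rangle|\le|\langle\Delta_k,\tilde x\rangle|\big].$$

Take $\gamma=(\epsilon\log n)^{2/3}$. By Lemma C.1, the terms with $|\langle\theta_k^\circ,\tilde x\rangle|\le\gamma$ contribute $O(\gamma^2)$ to $S$. Every other summand is at most $\langle\Delta_k,\tilde x\rangle^2/\gamma$, which is at most $\|\Delta_k\|^2\log^2n/\gamma$ w.o.p. Hence
$$S=O\big((\epsilon\log n)^{4/3}\big)=O(\log^{-16/3}n)=o(\epsilon).$$
Also $yh^\circ(x)=1+2\epsilon-o(\epsilon)$. Therefore
$$\langle U(x,y),\Delta\rangle_m\le-\epsilon\,\mathbf 1[yh(x)\le1].$$

Let $U$ be the batch average, and let $q$ be the fraction of the batch with $yh(x)\le1$. W.o.p. $\|\tilde x\|^2\le Cn$ for every sample, so
$$\|\Delta+\hat\eta U\|_m^2\le\|\Delta\|_m^2-2\hat\eta\epsilon q+C\hat\eta^2nq^2\le\|\Delta\|_m^2 .$$
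Thus only weight decay can increase $\|\Delta\|_m$, and it adds at most $\eta\lambda\|W\|_m=O(\eta\lambda)$ per step. The total increase is $O(\eta\lambda T)=O(\epsilon^2)$, which completes the induction. ∎

### C.1 Proof of Theorem 4.1

By (6), $\|w_{k,j}^*\|=v^{-1}\sqrt{\xi_j^{a_k}}+o(1)$. Apply Lemma C.3 for $t\le T'$ and Lemma C.4 for $t\ge T'$. A fraction $\frac12+o(1)$ of the signs are positive, and $\xi_3^+=\frac12$ while $\xi_3^-=0$. This gives the share $\frac14+o(1)$. ∎

### C.2 Proof of Theorem 4.2

Condition on the training run. For any test input with $\mathbb E[\tilde x\tilde x^\top]\preceq CI$, the Lipschitz property of ReLU and Lemma C.4 give
$$\mathbb E|h^{(t)}(x)-h^*(x)|\le C\|W^{(t)}-W^*\|_m=o(1). \tag{9}$$
By Markov's inequality, w.h.p. over the run, (7) fails only on a set of test inputs of probability $o(1)$.

**Part 1.** We have $\mathbb E\,h^*(x)^2=O(1)$. Equation (7) and Cauchy–Schwarz give $\mathbb E|h^*(x)-y|=o(1)$. Now apply (9).

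**Part 2.** The difference $\sqrt{P^2+(\zeta^2-1)/2}-P$ has the sign of $\zeta-1$. Its absolute value is at least $\delta/6$, as one checks at $\zeta=1\pm\delta$ and extends by monotonicity. On the other hand, $|P-Q|=2g\le2\kappa^2\le\delta/12$.

The main term of (7) therefore has the sign of $\zeta-1$, and magnitude at least $1$, on all three types. By (9), $h^{(t)}$ predicts one and the same label with probability $1-o(1)$. The labels are balanced, so the error is $\frac12+o(1)$.

**Part 3.** By (7), a zero background makes $h^*$ output $-M_i+o(1)$ on type $i$. Since $M_1>M_2$, types 1 and 2 are then ranked in the wrong order. We construct a background that moves the decision threshold between them.

Let $V$ have rows $w_{k,3}^*$ for those $k$ with $a_k=1$. The other neurons of $h^*$ have zero background weights. Since $m\le n_3/4$, Lemma E.3 gives $VV^\top\succeq cI$ w.o.p.

Let $B=M_1+M_2$ and let $p>0$ be a small constant. Draw independent offsets $u_k$ equal to $B/p$, $-B/p$ and $0$ with probabilities $p$, $p$ and $1-2p$. Collect those with $a_k=1$ into a vector $u$, and set
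$$b=V^\top(VV^\top)^{-1}u.$$
Then $Vb=u$ and $\|b\|=O(\sqrt m)$. Given the run, $b$ is centered, independent of the core, and has covariance at most $CI$. So (9) applies on average over $b$.

Given the core features, $h^*(x_1,x_2,b)$ is an average of $m$ independent sub-Gaussian terms, now with $u_k$ added to each positive neuron's pre-activation. If $Z$ is independent of $u_k$ and $\mathbb E|Z|=O(1)$, then
$$\mathbb E\,\mathsf{ReLU}(Z+u_k)=\mathbb E\,\mathsf{ReLU}(Z)+B+O(p).$$
As in Lemma C.1, the output on type $i$ is thus $-M_i+B/2+O(p)+o(1)$ w.o.p.

For small $p$, this is at most $-(M_1-M_2)/4$ on type 1 and at least $(M_1-M_2)/4$ on type 2. Both types are misclassified, and their total probability is $1-\delta/2$. By Markov's inequality and (9), w.h.p.
$$\mathbb E_b\,\mathrm{err}_{\mathcal D^b}(h^{(t)})\ge1-\delta/2-o(1).$$
Hence some $b$ gives error at least $1-\delta$. ∎

## D The Threshold and the Minimizers: Proofs of Theorem 4.3 and Proposition 4.4

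Below the threshold the bias need not stay small, so (4) no longer suffices. We replace the conservation law by an inequality.

**Lemma D.1.** *If $z\ne0$ and $\bar K(z,\beta)>0$, then $K(z,\beta)\le\bar K(z,\beta)$.*

*Proof.* Both sides are even in $\beta$, and they agree at $\beta=0$. We may thus assume $\beta>0$ and $K(z,\beta)>0$. We have
$$\int_0^\infty K(z,u)\,du=\tfrac12\mathbb Ey=0,\qquad\int_0^\beta K(z,u)\,du>0.$$
So $K(z,\beta')<0$ for some $\beta'>\beta$.

Let $R_2$ be the value of $R$ on type 2, and define $H(u)=e^{u/(2R_2^2)}K(z,\sqrt u)$. Type 2 is the only negative type, so $H$ is a positive combination of exponentials minus a constant. In particular $H$ is convex.

Since $H(\beta'^2)<0<H(\beta^2)$, the function $H$ is positive and decreasing on $[0,\beta^2]$. Hence $K(z,\cdot)$ decreases on $[0,\beta]$, and its value at $\beta$ is at most its average. ∎

### D.1 Proof of Theorem 4.3

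**Part 1: the flow.** Negative neurons have $z_3=O(r_0)$ by Lemma B.1(1). For a positive neuron, (3) gives
$$\frac d{d\tau}\log\frac{z_3^{1/\sigma^2}}{|\beta|}=\Gamma\big((z,\beta)/r\big),\qquad\Gamma=K-\bar K .$$
The integral of the right side up to $\tau_0$ is $O(1)$. Afterwards, the direction stays in the compact set
$$\mathcal S=\{(z,\beta)\in\mathbb S^3:\ G\ge v/2\}.$$
On $\mathcal S$ we have $z\ne0$, because $G(0,\beta)=0$. So $\Gamma$ is continuous there.

At a spherical critical point of $G$ in $\mathcal S$, we have $\nabla G=G\cdot(z,\beta)$, and hence $\beta\bar K=\beta G$. If $\beta=0$, then $\Gamma=0$. Otherwise $\bar K=G>0$, and Lemma D.1 gives $\Gamma\le0$.

For any fixed $\gamma>0$, the compact set $\mathcal S\cap\{\Gamma\ge\gamma\}$ therefore contains no critical point. On it, the bounded monotone quantity $G(\theta/r)$ increases at a rate bounded away from zero. The flow thus spends $\tau$-time at most $C_\gamma$ there, independently of $n$. For $s\le2/v^2$ we conclude that
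$$\int\Gamma\,d\tau\le C'_\gamma+C\gamma\log n .$$
Since $\gamma$ is arbitrary and $|\beta(s)|=O(1)$,
$$z_3(s)\le n^{o(1)}\,r_0\,|\beta(0)|^{-\sigma^2}.$$
Because $\sigma^2<1$, we have $\mathbb E|\beta(0)|^{-\sigma^2}=O(d^{\sigma^2/2})$. By Markov's inequality, w.h.p. the average of $\sup_{s\le2/v^2}z_3(s)$ over all neurons is at most $n^{o(1)}r_0d^{\sigma^2/2}$. This is the claimed bound. By (8), it also holds for $\vartheta_k(s)$ with $s\le1/v^2$.

**Part 2: SGD.** Let $T_0=\lfloor s_0/\hat\eta\rfloor$ for a small constant $s_0\le1/v^2$. Block directions are preserved, so
$$|\langle\vartheta_k(s),\tilde x\rangle|\le\|\vartheta_k(s)\|\Big(1+\sum_j\frac{|\langle\omega_{k,j},x_j\rangle|}{\|\omega_{k,j}\|}\Big).$$
For a training sample, the average of the bracket over $k$ is $O(1)$ w.o.p., by (6) and Lemma E.1. Also $\|\vartheta_k(s)\|=\Theta(r_0+s)$.

By Lemma C.2, every sample up to step $T_0$ therefore has $|\bar h^{(t)}(x)|\le Cs_0+o(1)<1$. So SGD coincides with $\bar\theta^{(t)}$ up to $T_0$. Both conclusions now follow from Part 1 and Lemma C.2. ∎

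### D.2 Proof of Proposition 4.4

**Part 1: an uncontaminated network.** We have $\Sigma_1/\Sigma_2=2-P^{-2}+O(\kappa^2)$, and the $P_i$ are at least $\delta\kappa/2$ apart. So $\sqrt{\Sigma_1/\Sigma_2}$ takes three distinct values. By strict convexity, the functions $1$, $u$ and $\sqrt{1+u^2}$ are linearly independent on any three distinct points. Hence there are constants $q_1,q_2,q_3$ with
$$y=q_1\sqrt{\Sigma_1}+q_2\sqrt{\Sigma_2}+q_3\sqrt{\Sigma_1+\Sigma_2}$$
on every type.

Assign $\lfloor m/8\rfloor$ neurons of the appropriate sign to each term, which is possible w.h.p. Give the three groups suitably scaled Gaussian weights on block 1, on block 2, and on both core blocks, respectively. Set all other weights to zero. The computation in Lemma C.1 shows that, for most draws, all neuron norms are $O(1)$ and the risk is $o(1)$. In particular,
$$\inf\mathcal L\le o(1)+O(m\lambda)=o(1).$$

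**Part 2: minimizers.** Let $W$ be a global minimizer. For a vector $b$, obtain $W^b$ by replacing each $\beta_k$ with $\beta_k+\langle w_{k,3},b\rangle$ and setting the background weights to zero. Let $b\sim\mathcal N(0,\sigma^2I)$. Independence of the background gives
$$\mathbb E_b\,\mathcal L(W^b)=\mathcal L(W)-\frac\lambda2(1-\sigma^2)\sum_k\|w_{k,3}\|^2\le\mathcal L(W).$$
By minimality, $\mathcal L(W^b)=\mathcal L(W)$ for almost every $b$. If some $w_{k,3}\ne0$, the bias penalty of $W^b$ exceeds $\mathcal L(W)$ with positive probability, a contradiction.

Thus $W$ ignores the background. Its risk under any background is at most $\mathcal L(W)=o(1)$. ∎

## E Probability Theory Lemmas

We use the following standard facts.

**Lemma E.1 (Azuma–Hoeffding).** *If $Z_1,\dots,Z_l$ are martingale differences, each conditionally $O(1)$-sub-Gaussian, then $\Pr[|\sum_iZ_i|>u\sqrt l]\le2e^{-cu^2}$ for all $u>0$.*

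**Lemma E.2 (Gaussian tails).** *If $\omega\sim\mathcal N(0,I_l)$ and $u\in(0,1)$, then $\Pr[|\|\omega\|^2/l-1|>u]\le2e^{-lu^2/8}$. If $\Delta$ is independent of $x\sim\mathcal D_{\rm train}$, then $|\langle\Delta,\tilde x\rangle|\le\|\Delta\|\log n$ w.o.p.*

**Lemma E.3 (Davidson & Szarek, 2001).** *An $l\times l'$ standard Gaussian matrix with $l\le l'$ has smallest singular value at least $\sqrt{l'}-\sqrt l-u$ with probability at least $1-e^{-u^2/2}$.*

## F More Discussion on Related Work

**Reduced dynamics.** Describing a neuron by its block norms is due to Mei et al. (2018). Abbe et al. (2022) and Hajjar & Chizat (2022) use related reductions for irrelevant coordinates. The form of the background gradient in (3) is an instance of Stein's identity, as used by Mousavi-Hosseini et al. (2023). Tsikouras et al. (2025) connect that gradient to the curvature in the bias at stationary points. We use the same connection along trajectories, where it produces the threshold.

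**Early alignment.** Maennel et al. (2018) observed that small neurons move toward extremal directions of a function such as $G$. Boursier & Flammarion (2024) showed that this alignment can prevent a network from fitting its data. In our example the network does fit, but half of its neurons align with a direction containing pure noise.

**Sampling noise.** Demir & Doğan (2026) study how the fluctuations of online SGD create structure in weights orthogonal to a teacher. The growth proved here comes from the expected gradient and persists when those fluctuations are negligible.
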